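\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\xr}{x^{\mathrm{ref}}}
\newcommand{\ur}{u^{\mathrm{ref}}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title[Spatial decay in optimal control of conservation laws]{Spatial exponential decay of large perturbations in optimal control of scalar conservation laws}
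\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how a localized perturbation spreads in a tracking problem for a scalar conservation law on a periodic domain of any dimension, with distributed control and pointwise state bounds. The perturbation may be large and the optimal state may contain shocks. We prove that every global minimizer approaches a Lipschitz nominal solution exponentially, in a distance that measures how much of the control domain a wave has to cross. The estimate is of weighted $L^p$ type, with $p>2$ close to $2$, and is uniform in the horizon and the domain size. The nominal solution has to stay away from the state bounds, satisfy uniform stabilizability, detectability and convexity conditions, and vary slowly wherever control or observation is absent. For genuinely nonlinear fluxes and constant nominal states in one dimension, we show that uniform spatial decay holds on large domains if and only if the linearization is domain-uniformly stabilizable and detectable. The same is true in higher dimensions when control and observation act on grids of slabs.
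\end{abstract}
\maketitle

\section{Introduction}
Whether an optimal control responds locally to a local change of the data is a basic question for large-scale problems. A positive answer underlies local mesh refinement, domain decomposition and decentralized control. In the time variable it is given by the exponential turnpike property. We refer to \cite{GSS} for linear evolution equations, and to \cite{TZZ,GHSZ} for recent results on the viscous Burgers equation and on gas networks.

Decay in space is understood mainly for linear dynamics. It is known for linear-quadratic problems on networks \cite{SLQWA,ZM} and for elliptic and parabolic equations \cite{GSW}. G\"ottlich, Oppeneiger, Schaller and Worthmann \cite{GOSW} proved it for a class of linear semigroups that contains first-order hyperbolic equations, assuming domain-uniform stabilizability and detectability. They also characterized this assumption for one-dimensional transport by a density condition on the control domain. Boundary control of transport equations is treated in \cite{OSW}. The nonlinear results that we know of are finite-dimensional. Shin, Anitescu and Zavala \cite{SAZ} consider small perturbations of nonlinear programs on graphs under second-order sufficient conditions. Gr\"une and Sperl \cite{GS} consider perturbations of the zero solution for nonlinear subsystems that interact only through the cost, and they leave coupled dynamics and nonzero references open.

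Transport models for traffic or production are usually nonlinear conservation laws, and a local incident produces a shock. This creates three obstacles. First, the control-to-state map is then not differentiable in the usual sense \cite{BM,U}. It is not even Lipschitz in $L^2$, since moving a shock by $h$ changes the state by order $|h|^{1/2}$. Second, the problem is nonconvex, so a local analysis of the optimality system does not locate the global minimizers. Third, a large perturbation changes the wave speeds. A shock may stand still between two actuators, where damping on the control domain does not reach it.

In this work we show that spatial exponential decay holds in spite of these obstacles. Theorem~\ref{thm:main} bounds the distance between an arbitrary global minimizer and a Lipschitz nominal solution by the residual of the latter in the optimality system, with exponential weights on both sides. It applies to every $C^2$ flux in every dimension, and the residual need not be small. The conditions on stabilizability, detectability and convexity (Assumption~\ref{ass}) concern only the nominal solution. Nothing is assumed about the regularity, the uniqueness or the shock structure of the minimizer.

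Our second result is a converse. Consider a genuinely nonlinear flux and a constant nominal state, either in one dimension or with grids of slabs in higher dimensions. Theorem~\ref{thm:char} shows that the nonlinear problem has uniform spatial decay on large domains exactly when its linearization is domain-uniformly stabilizable and detectable. Thus the linear condition of \cite{GOSW}, imposed at one single state, decides the behaviour under perturbations of every admissible size. In Corollary~\ref{cor} we deduce a comparison of two optimal solutions, where the first belongs to nearly constant Lipschitz data and the second to bounded measurable data.

The proof uses no optimality conditions for the minimizer. We construct a competitor by feedback. It follows the minimizer near the perturbation, and farther out it follows only the part of the minimizer that lies below an exponentially decaying threshold. The difference of the two states is estimated in $L^1$, where shocks are harmless. Integrating the resulting inequality over all thresholds yields higher integrability and exponential decay at once. This last step adapts Gehring's lemma \cite{G} and the truncation method of Lewis \cite{Le}, combined with the energy argument for Saint-Venant's principle \cite{T}. We also use a distance of Agmon type \cite{A}, relative entropies \cite{D}, spatially weighted Lyapunov functionals \cite{BC}, and the verification argument of Mangasarian \cite{M}.

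Section~\ref{sec:problem} introduces the control problem. Section~\ref{sec:main} contains the decay estimate and its proof. Section~\ref{sec:char} characterizes the control and observation domains and gives applications. Two auxiliary constructions are carried out in the appendices.

\subsection{Nomenclature}
For $L,T>0$ let $\Omega=\Omega_L=(\R/L\Z)^d$, $Q_t=(0,t)\times\Omega$ and $Q=Q_T$. The space variable is $\omega$, the symbol $\nabla$ is the spatial gradient, and $|\partial\rho|:=|\partial_t\rho|+|\nabla\rho|$. We write $|\omega-P|_1$ for the periodic $\ell^1$-distance and $\xi_+=\max\{\xi,0\}$. Unless indicated otherwise, integrals are Lebesgue integrals over $Q$ or over the stated subset of $Q$. The measure $\sigma$ on $\overline Q$ includes the initial and terminal times:
\[
\int F\dd\sigma:=\int_QF+\int_\Omega F(0)+\int_\Omega F(T).
\]

\section{Problem statement}\label{sec:problem}
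Fix an interval $I=[x_-,x_+]$, a flux $f\in C^2(I;\R^d)$ and a weight $\alpha>0$. We extend $f$ affinely to a $C^1$ function on $\R$, so that $f'$ is bounded and Lipschitz. Let $\chi_c,\chi_o:\Omega\to[0,1]$ be measurable. Typically they are the characteristic functions of the control and observation domains.

\begin{definition}
Given $x^0\in L^\infty(\Omega;I)$ and $\xr,\ur\in L^\infty(Q)$, consider
\begin{equation}\tag{$\mathrm{OCP}_L^T$}\label{ocp}
\begin{split}
\min_{(x,u)}\ &J(x,u):=\frac12\int_Q\chi_o(x-\xr)^2+\alpha\chi_c(u-\ur)^2\\
\text{s.t. }\ &\partial_tx+\dv f(x)=\chi_cu,\qquad x(0)=x^0,\qquad x\in I\ \text{a.e.}
\end{split}
\end{equation}
A pair is \emph{admissible} if $\int\chi_cu^2<\infty$ and $x$ is an $I$-valued entropy solution. It is \emph{optimal} if it minimizes $J$ among all admissible pairs. Controls that agree a.e.\ on $\{\chi_c>0\}$ are identified.
\end{definition}

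\noindent\textbf{Entropy solutions.} A function $x\in L^1(Q)$ is an entropy solution with source $h\in L^1(Q)$ and initial value $x^0$ if
\[
\int_QG(x)\partial_t\rho+q(x)\cdot\nabla\rho+G'(x)h\rho+\int_\Omega G(x^0)\rho(0)\ge0
\]
for all convex $G\in C^1(\R)$ with bounded derivative, $q'=G'f'$, and all smooth $\rho\ge0$ with $\rho(T)=0$. Every Lipschitz function $x$ is an entropy solution with source $\partial_tx+\dv f(x)$. The definition is stable under strong $L^1$ convergence of the states together with weak $L^2$ convergence of the sources.

We use the classical $L^1$ theory \cite{K,B,C}. Since $f$ is globally Lipschitz, there is a unique entropy solution for all integrable data, and it belongs to $C([0,T];L^1(\Omega))$. Put $a(\xi_1,\xi_2):=\int_0^1f'(\xi_2+l(\xi_1-\xi_2))\dd l$, which lies in $V:=\operatorname{conv}f'(I)$. Two solutions $x_1,x_2$ with sources $h_1,h_2$ satisfy Kato's inequality
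\begin{equation}\label{kato}
\begin{split}
\Big[\int_\Omega\rho\,(x_1-x_2)_+\Big]_0^t\le{}&\int_{Q_t}(x_1-x_2)_+\big(\partial_t\rho+a(x_1,x_2)\cdot\nabla\rho\big)\\
&+\int_{Q_t}\rho\big(\one_{\{x_1>x_2\}}(h_1-h_2)+\one_{\{x_1=x_2\}}(h_1-h_2)_+\big)
\end{split}
\end{equation}
for all $t\in(0,T]$ and all Lipschitz $\rho\ge0$. In particular, the control $u=0$ is admissible.

\medskip
\noindent\textbf{Existence of optimal pairs.} We call $f$ \emph{genuinely nonlinear} if, for each $n\in\R^d\setminus\{0\}$, the function $n\cdot f$ is affine on no nondegenerate subinterval of $I$. For such a flux, Panov's theorem \cite{P} states that an $I$-valued sequence $(x_j)$ is precompact in $L^1(Q)$ if, for each $k$, the distributions $\partial_t(x_j-k)_++\dv\big((x_j-k)_+a(x_j,k)\big)$ are locally bounded in the space of measures. Along a minimizing sequence these distributions are divergences of uniformly bounded fields and are bounded above by $\chi_c|u_j|$, so the theorem applies. Weak compactness of the controls and lower semicontinuity of $J$ then give an optimal pair. Genuine nonlinearity is used for no other purpose.

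\medskip
\noindent\textbf{Optimality conditions.} Let $x^*,\lambda^*$ be Lipschitz functions on $\overline Q$ and put $u^*:=\ur+\lambda^*/\alpha$. We call $(x^*,u^*,\lambda^*)$ the \emph{nominal solution}. Its residuals in the formal optimality system of \eqref{ocp} are
\begin{equation}\label{res}
\begin{aligned}
\eps_1&:=\chi_o(x^*-\xr)-\partial_t\lambda^*-f'(x^*)\cdot\nabla\lambda^*,&\qquad\eps_2&:=\lambda^*(T),\\
\eps_3&:=\partial_tx^*+\dv f(x^*)-\chi_cu^*,&\eps_4&:=x^*(0)-x^0 .
\end{aligned}
\end{equation}
These correspond to the four perturbations considered in \cite{GOSW}. They arise, for instance, when the nominal solution solves the optimality system for other data, or when it is a continuous finite element approximation. We collect them in one bounded function $\eps\ge0$ on $\overline Q$, which equals $|\eps_1|+|\eps_3|$ in $Q$, $|\eps_2|$ at $t=T$, and $|\eps_4|$ at $t=0$.

\section{Exponential decay of optimal entropy solutions in space}\label{sec:main}
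Fix $\Gamma\ge1$. In this section $c$ and $C$ denote positive constants that depend only on $d,f,I,\alpha$ and $\Gamma$. In particular, they do not depend on $L$ or $T$.

\subsection{Assumptions and main result}
\begin{assumption}[Nominal solution]\label{ass}
For a parameter $\gamma\in(0,1]$, the following hold a.e.\ in $Q$.
\begin{itemize}
\item[(i)] $x_-+1/\Gamma\le x^*\le x_+-1/\Gamma$ and $|u^*|+|\nabla\lambda^*|\le\Gamma$.
\item[(ii)] For each $\chi\in\{\chi_c,\chi_o\}$ there is a Lipschitz function $\phi:\Omega\to[1,\Gamma]$ with $|\nabla\phi|\le\Gamma$ and
\[
f'(x^*)\cdot\nabla\phi\le\Gamma\chi-1 .
\]
\item[(iii)] $|\nabla x^*|\le\Gamma\min\{\chi_c,\chi_o\}+\gamma$, and $\nabla\lambda^*\cdot f''(\xi)\le(1-1/\Gamma)\chi_o+\gamma$ for all $\xi\in I$.
\end{itemize}
\end{assumption}

Condition (ii) is our stabilizability and detectability condition. It forces the characteristics of $x^*$ to spend a fixed fraction of the time in the control and observation domains. The second part of (iii) says that the Lagrangian is convex in the state, up to the error $\gamma$.

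\begin{definition}[Control distance]\label{def:D}
A Lipschitz function $D:\overline Q\to\R$ is a \emph{control distance} if, almost everywhere,
\[
|\partial D|\le\Gamma\qquad\text{and}\qquad\partial_tD+a\cdot\nabla D\ge-\Gamma\chi_c\quad\text{for all }a\in V .
\]
\end{definition}

In words, a wave can lower the value of $D$ only while it crosses the control domain. Note that $D$ is not required to be nonnegative.

\begin{example}[Full control and observation]
If $\chi_c=\chi_o=1$, then (ii) holds with $\phi=1$, and every $D$ with $|\partial D|\le\Gamma/(1+\|f'\|_\infty)$ is a control distance. Condition (iii) holds for every $\gamma$ once $|\nabla x^*|\le\Gamma$ and $\nabla\lambda^*\cdot f''\le1-1/\Gamma$. Control domains of arbitrarily small volume fraction are treated in Section~\ref{sec:char}.
\end{example}

Since controls are only square integrable, we measure them with $W_p(\xi):=\min\{\xi^2,|\xi|^p\}$.

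\begin{thm}\label{thm:main}
There are $\gamma,\mu\in(0,1]$ and $C>0$, depending only on $d,f,I,\alpha,\Gamma$, such that the following holds with $p=2+\mu$. Let $L,T>0$, let Assumption~\ref{ass} be satisfied, and let $D$ be a control distance. Then every optimal pair $(x,u)$ of \eqref{ocp} satisfies
\begin{equation}\label{main}
\sup_{t\in[0,T]}\int_\Omega e^{\mu D(t)}|x(t)-x^*(t)|^p+\int_Qe^{\mu D}\big(|x-x^*|^p+\chi_cW_p(u-u^*)\big)\le C\int e^{\mu D}\eps^p\dd\sigma .
\end{equation}
If $\eps=0$, then $(x^*,u^*)$ is the unique optimal pair.
\end{thm}

The rest of this section proves Theorem~\ref{thm:main}.

\subsection{Auxiliary results}
For an admissible pair $(x,u)$ we write $z=x-x^*$ and $v=u-u^*$. Note that $|z|\le|I|$. We first express the cost in these variables.

\begin{lemma}\label{lem:cost}
Let $\ell(\xi):=\frac12\chi_o\xi^2-\nabla\lambda^*\cdot\big(f(x^*+\xi)-f(x^*)-f'(x^*)\xi\big)$. There is a number $J_0$ such that all admissible pairs satisfy
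\[
J(x,u)=J_0+\int_Q\Big(\ell(z)+\frac\alpha2\chi_cv^2+\eps_1z\Big)+\int_\Omega\eps_2z(T).
\]
Moreover $\ell(0)=0$, $|\ell'(\xi)|\le C|\xi|$, and $\ell(\xi)\ge\frac12(\chi_o/\Gamma-\gamma)\xi^2$ whenever $x^*+\xi\in I$.
\end{lemma}
\begin{proof}
Expand $J$ at $(x^*,u^*)$. The linear part is $\int\chi_o(x^*-\xr)z+\lambda^*\chi_cv$. We test the equation $\partial_tz+\dv(f(x)-f(x^*))=\chi_cv-\eps_3$ with $\lambda^*$ and obtain
\[
\int\lambda^*\chi_cv=\int\lambda^*\eps_3+\int_\Omega\big(\lambda^*(0)\eps_4+\eps_2z(T)\big)-\int\big(z\,\partial_t\lambda^*+(f(x)-f(x^*))\cdot\nabla\lambda^*\big).
\]
This gives the identity. The bounds on $\ell$ follow from Taylor's formula and Assumption~\ref{ass}.
\end{proof}

Fix $\eta_0>0$ with $2\Gamma\eta_0\le1$ and $4\Gamma\eta_0\|f''\|_\infty\le1$. Then the functions from Assumption~\ref{ass}(ii) satisfy
\begin{equation}\label{window}
f'(x^*+\xi)\cdot\nabla\phi\le\Gamma\chi-\tfrac12\qquad\text{for }|\xi|\le2\eta_0 .
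\end{equation}
Given a threshold function $\psi\ge0$, we split any function $\xi$ on $\overline Q$ into its large and small parts,
\[
\xi^\sharp:=\xi\,\one_{\{|\xi|>\psi\}},\qquad\xi^\flat:=\xi-\xi^\sharp .
\]
The next lemma bounds the excess of $|z|$ over the threshold. It holds for large $z$, although \eqref{window} concerns only wave speeds close to the nominal one.

\begin{lemma}\label{lem:excess}
There are constants $\gamma_1,C_0>0$ with the following property for $\gamma\le\gamma_1$. Let $(x,u)$ be admissible and $\chi\in\{\chi_c,\chi_o\}$. Let $\psi,\zeta$ be Lipschitz with $0\le\psi\le\eta_0$, $|\partial\psi|\le\Gamma\psi$ and $0\le\zeta\le1$. Then $m:=(|z|-\psi)_+$ satisfies, for some measurable $\beta:Q\to[1,2]$,
\begin{equation}\label{excess}
\begin{split}
c\int\zeta m^2\dd\sigma\le{}&\int\zeta\big(C_0\chi m^2+\beta m\sgn(z)\chi_cv\big)\\
&+C\int\big(\zeta\psi m+|\partial\zeta|m^2\big)+C\int\zeta|\eps^\sharp|^2\dd\sigma .
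\end{split}
\end{equation}
\end{lemma}
\begin{proof}
For $k>0$, the Lipschitz functions $x^*\pm(\psi+k)$ are entropy solutions. By Assumption~\ref{ass}(iii), their sources differ from $\chi_cu^*+\eps_3$ by at most $C\psi+C(\chi+\gamma)k$. For all but countably many $k$, they coincide with $x$ only on a null set. Apply \eqref{kato} to the pairs $(x,x^*+\psi+k)$ and $(x^*-\psi-k,x)$ and add the results. Then integrate against $G''(k)\dd k$, where $G$ is convex on $[0,\infty)$, $G'$ is locally Lipschitz and $G(0)=G'(0)=0$. With
\[
\xi_l:=x^*+\sgn(z)(\psi+l),\qquad S:=\sgn(z)\chi_cv+|\eps_3|+C\psi+C(\chi+\gamma)m,
\]
this yields
\begin{equation}\label{entropy}
\Big[\int_\Omega\rho\,G(m)\Big]_0^t\le\int_{Q_t}\Big(\int_0^mG'(l)\big(\partial_t\rho+f'(\xi_l)\cdot\nabla\rho\big)\dd l+\rho\,G'(m)S\Big).
\end{equation}

Let $\theta(l):=\min\{l,(\eta_0-l)_+\}$ and $\Theta(m):=\int_0^m\theta$. Since $m\le|I|$, we have $cm^2\le\Theta(m)\le m^2/2$. Both functions $G_\pm(l)=l^2/2\pm\Theta(l)$ are convex. Use them in \eqref{entropy} with $t=T$ and the weights $\rho_\pm=\zeta(\Gamma\pm\phi)/(2\Gamma)\ge0$, and add. We obtain
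\[
\Big[\int_\Omega\zeta\Big(\frac{m^2}2+\frac\phi\Gamma\Theta(m)\Big)\Big]_0^T\le\int\Big(\frac\zeta\Gamma\int_0^m\theta(l)f'(\xi_l)\cdot\nabla\phi\dd l+C|\partial\zeta|m^2+\zeta\beta mS\Big),
\]
where $\beta:=1+\phi\,\theta(m)/(\Gamma m)\in[1,2]$, with $\beta:=1$ where $m=0$. On the support of $\theta$ we have $|\xi_l-x^*|\le2\eta_0$. By \eqref{window}, the inner integral is therefore at most $(\Gamma\chi-\frac12)\Theta(m)\le(\Gamma\chi-c)m^2$. The resulting negative term absorbs the term $C\gamma\zeta m^2$ if $\gamma_1$ is small. Finally, $m\le\eps^\sharp$ at $t=0$, and $m|\eps_3|\le m\psi+m\eps^\sharp$ in $Q$. Young's inequality gives \eqref{excess}.
\end{proof}

Competitors are generated by a feedback that tracks a given admissible pair. A correction $\nu$ keeps the state in $I$.

\begin{lemma}\label{lem:track}
Let $(x,u)$ be admissible, $0\le K\in L^\infty(Q)$ and $\int\chi_cg^2<\infty$. There is an admissible pair $(\hat x,\hat u)$ such that, with $\delta:=\hat x-x$,
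\[
\hat u=u-g-K\delta-\nu .
\]
Here $\nu=0$ on $\{x_-<\hat x<x_+\}$, $\pm\nu\ge0$ on $\{\hat x=x_\pm\}$, and $\nu\hat u\ge0$. For all $t\in(0,T]$ and all Lipschitz $\rho\ge0$,
\begin{equation}\label{track}
\int_\Omega\rho(t)|\delta(t)|+\int_{Q_t}\rho\chi_c\big(K|\delta|+|\nu|\big)\le\int_{Q_t}|\delta|\big(\partial_t\rho+a(\hat x,x)\cdot\nabla\rho\big)+\rho\chi_c|g| .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

\subsection{Truncation of optimal solutions}
Let $\eta\in(0,\eta_0]$ and $r\in\R$. From now on,
\[
s:=D-r,\qquad\psi:=\eta e^{-s_+},\qquad\Psi(\xi):=\psi|\xi^\sharp|+\one_{\{s\le1\}}|\xi^\sharp|^2,
\]
and
\[
\cR:=\int_{\{s>-1\}}\big(\Psi(z)+|\eps^\sharp|^2\big)\dd\sigma+\int_{\{s>-1\}}\chi_c\Psi(v).
\]
The following inequality is the core of the proof. In the far zone $\{s>1\}$, its left side is quadratic in $z^\sharp$ and $v^\sharp$, while its right side is only linear.

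\begin{proposition}\label{prop:trunc}
There are constants $\eta,\gamma,C>0$ such that every optimal pair satisfies, for all $r\in\R$,
\begin{equation}\label{trunc}
\int_{\{s>1\}}|z^\sharp|^2\dd\sigma+\int_{\{s>1\}}\chi_c|v^\sharp|^2\le C\cR .
\end{equation}
The constant $\gamma$ may be chosen arbitrarily small.
\end{proposition}
\begin{proof}
Let $\gamma\le\gamma_1$ and $\zeta:=\min\{1,(s+1)_+\}$. Until $\gamma$ and $\eta$ are fixed, constants $C$ depend on neither of them, and constants $C_\eta$ may depend on $\eta$.

\smallskip
\noindent\textbf{Step 1: The competitor.} Put $K_0:=\max\{4\Gamma,C_0\}$ and $\tau:=(1+T)^{-1}(1+\|\eps\|_{L^\infty(\sigma)})^{-1}$. Apply Lemma~\ref{lem:track} with
\[
K:=\frac{K_0\one_{\{s>0\}}}{\min\{s_++\tau,1\}},\qquad g:=\one_{\{s>1\}}\big(v^\sharp+K_0z^\sharp\big).
\]
Write $\hat z=\hat x-x^*$, $\hat v=\hat u-u^*$ and $\hat m=(|\hat z|-\psi)_+$. Then $\hat v=v_0-\nu$, where
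\begin{equation}\label{v0}
v_0=v-K\delta\ \text{ on }\{s\le1\},\qquad v_0=v^\flat-K_0(\hat z-z^\flat)\ \text{ on }\{s>1\}.
\end{equation}
We will often use that $|\delta|\le|I|$ and $\hat m\le|z^\sharp|+|\delta|$.

The weight $\rho:=\psi/\min\{s_++\tau,1\}$ is a nonincreasing function of $s$ with $|\mathrm d\rho/\mathrm ds|\le2\rho K/K_0$. Definition~\ref{def:D} gives $\partial_t\rho+a\cdot\nabla\rho\le\frac12\rho K\chi_c$ for all $a\in V$. Since $\rho=\psi$ wherever $g\ne0$, inequality \eqref{track} implies
\[
\sup_t\int_\Omega\rho(t)|\delta(t)|+\int\rho\chi_c\big(K|\delta|+|\nu|\big)\le C\cR .
\]
We have $\rho=\eta/\tau$ on $\{s\le0\}$. On $\{s>0\}$ we have $\rho=\psi K/K_0$ and $K\ge K_0$. By the choice of $\tau$, it follows that
\begin{equation}\label{B1}
\int_{\{s\le0\}}(1+\eps)|\delta|\dd\sigma+\int_{\{s\le1\}}\chi_c\big((1+K^2)|\delta|+|\nu|\big)+\int\chi_c\psi|\delta|\le C_\eta\cR .
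\end{equation}

\smallskip
\noindent\textbf{Step 2: The tracking error outside the control domain.} Define
\[
X:=\int\psi|\delta|\dd\sigma,\qquad Y:=\int\zeta\hat m^2\dd\sigma .
\]
Let $\phi$ belong to $\chi_c$, and let $E:=\{\max\{|z|,|\hat z|\}>2\eta_0\}$. By \eqref{window} and Definition~\ref{def:D},
\[
\partial_t(\psi\phi)+a(\hat x,x)\cdot\nabla(\psi\phi)\le\psi\big(C\chi_c+C\one_E-\tfrac12\big).
\]
We use \eqref{track} with the weight $\psi\phi$. Together with \eqref{B1} and $\delta(0)=0$, it gives
\[
X\le C_\eta\cR+C\int_{E\cap\{s>0\}}\psi|\delta| .
\]
Where $|z|>2\eta_0$, we have $\psi|\delta|\le C\psi|z^\sharp|$. Where $|\hat z|>2\eta_0$, we have $\hat m\ge\eta_0$ and hence $\psi|\delta|\le C\eta\hat m^2$. Therefore
\begin{equation}\label{B2}
X\le C_\eta\cR+C\eta Y .
\end{equation}

\smallskip
\noindent\textbf{Step 3: The excess of the competitor.} Apply Lemma~\ref{lem:excess} to $(\hat x,\hat u)$ with $\chi=\chi_c$. Since $\sgn(\hat z)\nu\ge0$, the first integrand on the right of \eqref{excess} is at most $\zeta\chi_cA$, where
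\[
A:=C_0\hat m^2+\beta\hat m\sgn(\hat z)v_0 .
\]
On $\{s>1,\ \hat m>0\}$, formula \eqref{v0} gives $\sgn(\hat z)v_0\le\psi-K_0\hat m$. Hence $A\le2\psi\hat m$ on $\{s>1\}$. On $\{s\le1\}$ we have $|v_0|\le\psi+|v^\sharp|+K|\delta|$, so that
\[
A\le2\psi\hat m+C\big(|z^\sharp|^2+|v^\sharp|^2+(1+K^2)|\delta|\big).
\]
Furthermore, $|\partial\zeta|\hat m^2\le C\one_{\{-1<s<0\}}(|z^\sharp|^2+|\delta|)$ and $\int\zeta\psi\hat m\le\cR+X$. With \eqref{B1} we find $Y\le CX+C_\eta\cR$. Both $X$ and $Y$ are finite. In view of \eqref{B2}, we can now fix $\eta$ so small that
\begin{equation}\label{B3}
X+Y\le C\cR .
\end{equation}

We record two consequences. The function $w:=\hat z-z^\flat=\delta+z^\sharp$ satisfies $|w|\le2\psi+\hat m$, and thus $w^2\le4\psi|w|+\hat m^2$. On $\{s>1\}$ we have $|\nu|\le|\nu+\hat u|=|u^*+v_0|\le C$. Also $\nu\ne0$ implies $\hat x\in\{x_-,x_+\}$, hence $\hat m\ge\eta_0$. So $|\nu|\le C\hat m^2$ on $\{s>1\}$. From \eqref{B1} and \eqref{B3} we conclude that
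\begin{equation}\label{B4}
\int_{\{s>0\}}\big(\psi|w|+w^2\big)\dd\sigma+\int\chi_c|\nu|\le C\cR .
\end{equation}

\smallskip
\noindent\textbf{Step 4: Comparison of costs.} We estimate $J(\hat x,\hat u)-J(x,u)$ with Lemma~\ref{lem:cost}, starting with the control. Since $\nu\hat u\ge0$,
\[
\hat v^2=v_0^2-2\nu(\hat u-u^*)-\nu^2\le v_0^2+2\Gamma|\nu| .
\]
By \eqref{v0} and $v^2=|v^\flat|^2+|v^\sharp|^2$,
\[
v_0^2-v^2\le\begin{cases}0&\text{on }\{s\le0\},\\ |v^\sharp|^2+CK^2|\delta|&\text{on }\{0<s\le1\},\\ -|v^\sharp|^2+C(\psi|w|+w^2)&\text{on }\{s>1\}.\end{cases}
\]
The state and residual terms change by at most $C(1+\eps)|\delta|$ on $\{s\le0\}$. On $\{s>0\}$ we use $\ell(z)=\ell(z^\flat)+\ell(z^\sharp)$ and $\hat z=z^\flat+w$, and get
\begin{align*}
\ell(\hat z)-\ell(z)&\le C(\psi|w|+w^2)-\tfrac12(\chi_o/\Gamma-\gamma)|z^\sharp|^2,\\
\eps|\delta|&\le\psi|\delta|+\eps^\sharp(|w|+|z^\sharp|)\le\psi|\delta|+w^2+\gamma|z^\sharp|^2+\gamma^{-1}|\eps^\sharp|^2 .
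\end{align*}
Optimality means $J(\hat x,\hat u)-J(x,u)\ge0$. Insert the above bounds and use \eqref{B1}, \eqref{B3} and \eqref{B4}. Recall that $\cR$ contains the integrals of $|z^\sharp|^2$ and $\chi_c|v^\sharp|^2$ over $\{-1<s\le1\}$. With $Z:=\int\zeta|z^\sharp|^2\dd\sigma$, the result is
\begin{equation}\label{B5}
\int\zeta\big(\chi_o|z^\sharp|^2+\chi_c|v^\sharp|^2\big)\le C\gamma^{-1}\cR+C\gamma Z .
\end{equation}

\smallskip
\noindent\textbf{Step 5: Detectability.} Apply Lemma~\ref{lem:excess} to $(x,u)$ with $\chi=\chi_o$. We have $m\le|z^\sharp|$, $|z^\sharp|^2\le m^2+2\psi|z^\sharp|$ and $m|v|\le m\psi+m|v^\sharp|$. Young's inequality gives
\[
Z\le C\int\zeta\big(\chi_o|z^\sharp|^2+\chi_c|v^\sharp|^2\big)+C\cR .
\]
For every sufficiently small $\gamma$, this and \eqref{B5} imply \eqref{trunc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a point of $\overline Q$ and a value $\xi\ne0$, and put $r_\xi:=D+\min\{0,\log(|\xi|/\eta)\}$. The definitions of $s$ and $\psi$ give three facts:
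\begin{itemize}
\item if $r<r_\xi-1$, then $s>1$ and $|\xi|>\psi$;
\item if $s>-1$ and $|\xi|>\psi$, then $r<r_\xi+1$;
\item $\psi\le|\xi|e^{r-r_\xi}$ and $\one_{\{s\le1\}}\le e^{1+r-r_\xi}$, so that $\Psi(\xi)\le4\xi^2e^{r-r_\xi}$.
\end{itemize}
For $0<\mu\le1$ let $F(\xi):=\xi^2e^{\mu r_\xi}=e^{\mu D}\xi^2\min\{1,|\xi|/\eta\}^\mu$ and $F(0):=0$. Then
\begin{gather*}
\int_\R\one_{\{s>1\}}|\xi^\sharp|^2\mu e^{\mu r}\dd r\ge e^{-1}F(\xi),\qquad
\int_\R\one_{\{s>-1\}}|\xi^\sharp|^2\mu e^{\mu r}\dd r\le eF(\xi),\\
\int_\R\one_{\{s>-1\}}\Psi(\xi)\,\mu e^{\mu r}\dd r\le4e^2\mu F(\xi).
\end{gather*}
The quantity $\mathcal E:=\int F(z)\dd\sigma+\int\chi_cF(v)$ is finite, because $D$ is bounded on $\overline Q$. Integrating \eqref{trunc} against $\mu e^{\mu r}\dd r$ yields
\[
\mathcal E\le C\mu\,\mathcal E+C\int F(\eps)\dd\sigma
\]
with $C$ independent of $\mu$. Fix $\mu$ with $C\mu\le\frac12$. We have $e^{\mu D}W_p\le F\le\eta^{-1}e^{\mu D}W_p$ and $|z|^p\le CW_p(z)$. This bounds the second term of \eqref{main}.

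For the first term, use \eqref{entropy} with $\psi=0$, $G(l)=l^p$ and $\rho=e^{\mu D}$:
\[
\int_\Omega e^{\mu D(t)}|z(t)|^p\le\int_\Omega e^{\mu D(0)}|\eps_4|^p+C\int e^{\mu D}\big(|z|^p+|z|^{p-1}(\chi_c|v|+|\eps_3|)\big).
\]
Since $z$ is bounded, $|z|^{p-1}|v|\le|z|^p+CW_p(v)$. Also $|z|^{p-1}|\eps_3|\le|z|^p+\eps^p$. This proves \eqref{main}.

Finally, let $\eps=0$. Then $(x^*,u^*)$ is admissible. Lemma~\ref{lem:excess} with $\psi=0$ and $\zeta=1$ gives $\int z^2\le C\int(\chi_oz^2+\chi_cv^2)$ for every admissible pair. By Lemma~\ref{lem:cost}, $J(x,u)-J(x^*,u^*)\ge c\int(z^2+\chi_cv^2)$, provided $\gamma$ was chosen small enough.
\end{proof}

\section{Characterization of control and observation domains for spatial decay}\label{sec:char}
Let $\Omega_c,\Omega_o\subset[0,\infty)$ be measurable. We identify $\Omega_L$ with $[0,L)^d$ and set
\begin{equation}\label{grid}
\chi_c(\omega):=\max_{1\le i\le d}\one_{\Omega_c}(\omega_i),\qquad\chi_o(\omega):=\max_{1\le i\le d}\one_{\Omega_o}(\omega_i).
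\end{equation}
For $d=1$ these are arbitrary measurable domains. For $d\ge2$ they are grids of slabs. We call a set $E\subset[0,\infty)$ \emph{thick} if there are $c_0,c_1>0$ with
\begin{equation}\label{thick}
|E\cap[y_1,y_2]|\ge c_1(y_2-y_1)-c_0\qquad\text{for all }0\le y_1<y_2 .
\end{equation}
This is the density condition found in \cite{GOSW} for linear transport.

\subsection{A necessary and sufficient condition}
Let $\bar x$ be an interior point of $I$ and $\bar a:=f'(\bar x)$. Following \cite{GOSW}, the linearization at $\bar x$ is \emph{domain-uniformly stabilizable} for $L\ge L_0$ if there are uniformly bounded operators $F_L$ on $L^2(\Omega_L)$ and constants $M,k>0$ such that the semigroups generated by $-\bar a\cdot\nabla+\chi_cF_L$ are bounded by $Me^{-kt}$ for all $L\ge L_0$. It is \emph{domain-uniformly detectable} if the same holds with $(-\bar a,\chi_o)$ in place of $(\bar a,\chi_c)$.

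\begin{thm}\label{thm:char}
Let $f$ be genuinely nonlinear and let $\chi_c,\chi_o$ be given by \eqref{grid}. The following are equivalent.
\begin{itemize}
\item[(i)] There are $L_0,\mu,C>0$ and $p>2$ such that, for all $L\ge L_0$, $T>0$, $P\in\Omega_L$ and $x^0\in L^\infty(\Omega_L;I)$, every optimal pair of \eqref{ocp} with $\xr=\bar x$ and $\ur=0$ satisfies
\[
\int_Qe^{\mu|\omega-P|_1}\big(|x-\bar x|^p+\chi_cW_p(u)\big)\le C\int_\Omega e^{\mu|\omega-P|_1}|x^0-\bar x|^p .
\]
\item[(ii)] For some $L_0$, the linearization at $\bar x$ is domain-uniformly stabilizable and detectable for $L\ge L_0$.
\item[(iii)] Either $\bar a\ne0$ and both $\Omega_c,\Omega_o$ are thick, or $\bar a=0$ and both have full measure in $[0,\infty)$.
\end{itemize}
\end{thm}

Sufficiency rests on the following construction.

\begin{lemma}\label{lem:geom}
Let $\Omega_c,\Omega_o$ satisfy \eqref{thick}, let $L\ge L_0:=(2c_0+1)/c_1$, and let $\kappa\in(0,1]$. The following hold if $\Gamma$ is large enough, depending only on $d,f,c_0,c_1,\kappa$.
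\begin{itemize}
\item[(a)] If $|f_i'(x^*)|\ge\kappa$ on $\overline Q$ for some index $i$, then Assumption~\ref{ass}(ii) is satisfied.
\item[(b)] For each $P$ there is a function $D$ with $0\le c_1|\omega-P|_1-D(\omega)\le2dc_0$ such that $D$ and $-D$ are control distances.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\chi^1$ be the indicator function of $\Omega_c\cap[0,L)$ or of $\Omega_o\cap[0,L)$ on the circle $\R/L\Z$. An arc of length $l\le L$ consists of at most two subintervals of $[0,L)$. So the integral of $\chi^1$ over it is at least $c_1l-2c_0$.

(a) The function $\phi^1(y):=1+\int_0^{L_0}(L_0-l)\chi^1(y-l)\dd l$ takes values in $[1,1+L_0^2]$, and
\[
-L_0\le(\phi^1)'(y)=L_0\chi^1(y)-\int_0^{L_0}\chi^1(y-l)\dd l\le L_0\chi^1(y)-1 .
\]
If $f_i'(x^*)\ge\kappa$, take $\phi(\omega)=\phi^1(\omega_i)/\kappa$. If $f_i'(x^*)\le-\kappa$, do the same with $y+l$ in place of $y-l$.

(b) Let $\chi^1$ belong to $\Omega_c$, and let $d_c(y,y')$ be the smaller of its integrals over the two arcs joining $y$ and $y'$. This is a pseudometric with $d_c\ge c_1\dist-2c_0$. Put
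\[
D_i(y):=\min_{y'}\big\{c_1\dist(P_i,y')+d_c(y',y)\big\}.
\]
Then $0\le c_1\dist(P_i,y)-D_i(y)\le2c_0$. Moreover $|D_i(y)-D_i(y')|\le d_c(y,y')$, so $|D_i'|\le\chi^1$ a.e. The sum $D(\omega):=\sum_iD_i(\omega_i)$ satisfies $|\nabla D|\le d\chi_c$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\textbf{(iii) $\Rightarrow$ (i), (ii).} Take $x^*=\bar x$ and $\lambda^*=0$. For $L\ge L_0$, Assumption~\ref{ass} holds for every $\gamma$, with $\Gamma$ independent of $L$. Here we use Lemma~\ref{lem:geom}(a) if $\bar a\ne0$, and $\phi=1$ if $\bar a=0$. The only nonzero residual is $\eps_4=\bar x-x^0$. Hence Theorem~\ref{thm:main} and Lemma~\ref{lem:geom}(b) give (i). Solutions of $\partial_tz+\bar a\cdot\nabla z=-\Gamma\chi z$ satisfy
\[
\frac{\mathrm d}{\mathrm dt}\int_\Omega\phi z^2=\int_\Omega(\bar a\cdot\nabla\phi-2\Gamma\chi\phi)z^2\le-\int_\Omega z^2 .
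\]
For $\chi=\chi_c$ this gives stabilizability. For $\chi=\chi_o$ it gives detectability, by taking adjoints.

\smallskip
For the converse implications, suppose that (iii) fails. Let $E$ be a set among $\Omega_c,\Omega_o$ that violates it, and let $\chi$ be the corresponding function. For all $T\ge1$ and $\vartheta\in(0,1)$ there are $L\ge L_0$, $h\in(0,1]$ and $P=(y,\dots,y)$ such that the cube $B=P+[-h,h]^d$ satisfies
\begin{equation}\label{tube}
\int_0^T\int_{B+\bar at}\chi\le\vartheta h^d .
\end{equation}
Indeed, if $\bar a=0$, let $y>0$ be a density point of the complement of $E$ and let $h$ be small. If $\bar a\ne0$, then $E$ is not thick. So there are intervals of length $2+2|\bar a|T$ in which $E$ has arbitrarily small measure. Let $y$ be the midpoint of such an interval and $h=1$. In both cases take $L$ large.

Choose a smooth $\varphi_0$ with support in $B$, $0\le\varphi_0\le1$ and $\int_\Omega\varphi_0^2\ge h^d$. Put $\varphi_t:=\varphi_0(\cdot-\bar at)$. Below, $c$ and $C$ do not depend on $T,\vartheta,h,L$.

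\smallskip
\noindent\textbf{(ii) $\Rightarrow$ (iii).} If $\chi=\chi_c$, test the stabilized solution with initial value $\varphi_0$ against $\varphi_t$. By \eqref{tube},
\[
\|\varphi_0\|_{L^2}^2\le Me^{-kT}\|\varphi_0\|_{L^2}^2+C\|\varphi_0\|_{L^2}(\vartheta h^d)^{1/2}.
\]
This is false for large $T$ and small $\vartheta$. If $\chi=\chi_o$, argue in the same way with $\varphi_{T-t}$.

\smallskip
\noindent\textbf{(i) $\Rightarrow$ (iii).} Let $(x,u)$ be optimal for $x^0=\bar x+\kappa\varphi_0$, and let $z=x-\bar x$. Such a pair exists by Section~\ref{sec:problem}. Landau symbols refer to $\kappa\downarrow0$ with all other parameters fixed. By (i),
\begin{equation}\label{upper}
\int|z|^p+\chi_cW_p(u)\le C\kappa^ph^d .
\end{equation}
In particular $\int z^2=O(\kappa^2)$. Since $|f(x)-f(\bar x)-\bar az|\le Cz^2$, testing the state equation with $\varphi_t$ gives
\[
\int_\Omega z(t)\varphi_t\ge\kappa h^d-N-O(\kappa^2)\quad\text{for all }t\in[0,T],\qquad N:=\int_0^T\int_{B+\bar at}\chi_c|u| .
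\]

We claim that $N\le C\kappa(T\vartheta)^{1/2}h^d+o(\kappa)$. Suppose first that $\chi=\chi_c$. By \eqref{upper}, the set $\{|u|>1\}$ contributes $O(\kappa^p)$. By H\"older's inequality, \eqref{tube} and \eqref{upper}, its complement contributes at most $C\kappa\vartheta^{1-1/p}h^d$. Suppose next that $\chi=\chi_o$, and let $\tilde x$ be the state for the zero control. It takes values in $[\bar x,\bar x+\kappa]$. The function $\bar x+\kappa\varphi_t$ has a source of order $\kappa^2$, so by \eqref{kato} it differs from $\tilde x$ by $O(\kappa^2)$ in $L^1(Q)$. Optimality and \eqref{tube} now give
\[
\alpha\int\chi_cu^2\le\int\chi_o(\tilde x-\bar x)^2\le\kappa^2\vartheta h^d+O(\kappa^3).
\]
The claim follows from the Cauchy--Schwarz inequality.

Given $T$, choose first $\vartheta$ and then $\kappa$ so small that $\int_\Omega z(t)\varphi_t\ge\kappa h^d/2$ for all $t$. H\"older's inequality yields $\int|z|^p\ge cT\kappa^ph^d$. For large $T$ this contradicts \eqref{upper}.
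\end{proof}

\subsection{Nonconstant optimal solutions}
To compare two optimal solutions, we need exact Lipschitz solutions of the optimality system. They exist for nearly constant data. Closeness is measured in $W^{1,\infty}$, so the data may vary over the whole domain and the whole horizon.

\begin{proposition}\label{prop:nominal}
Let $\chi_c,\chi_o:\Omega\to[0,1]$ satisfy Assumption~\ref{ass}(ii) with $\bar x$ in place of $x^*$. Suppose that either \textup{(a)} $\chi_c,\chi_o$ are $\Gamma$-Lipschitz, or \textup{(b)} $d=1$ and $\bar a\ne0$. Then there are $\kappa_0,C>0$, depending only on $d,f,\bar x,\alpha,\Gamma$, with the following property. If
\begin{equation}\label{small}
\kappa:=\|x^0-\bar x\|_{W^{1,\infty}(\Omega)}+\|\xr-\bar x\|_{W^{1,\infty}(Q)}+\|\ur\|_{W^{1,\infty}(Q)}\le\kappa_0,
\end{equation}
then there is a nominal solution with $\eps=0$ and $\|x^*-\bar x\|_{W^{1,\infty}(Q)}+\|\lambda^*\|_{W^{1,\infty}(Q)}\le C\kappa$.
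\end{proposition}
\begin{proof}
See Appendix~\ref{app:nominal}.
\end{proof}

\begin{corollary}\label{cor}
Let condition \textup{(iii)} of Theorem~\ref{thm:char} hold and let $U>0$. For $d=1$, let $\chi_c,\chi_o$ be given by \eqref{grid}. For $d\ge2$, let them be $[0,1]$-valued majorants of the functions \eqref{grid} with Lipschitz constants bounded uniformly in $L$. There are $L_0,\kappa_0,\mu,C>0$ and $p\in(2,3]$ such that the following holds for all $L\ge L_0$ and $T>0$.

For data satisfying \eqref{small}, problem \eqref{ocp} has a unique optimal pair $(x^*,u^*)$. Let $(x,u)$ be any optimal pair for any other data $(\tilde x^0,\tilde x^{\mathrm{ref}},\tilde u^{\mathrm{ref}})$ with $|\tilde u^{\mathrm{ref}}|\le U$. Then, for every $P$ and both weights $\rho=e^{\pm\mu|\omega-P|_1}$,
\begin{equation}\label{two}
\begin{split}
&\sup_t\int_\Omega\rho|x(t)-x^*(t)|^p+\int_Q\rho\big(|x-x^*|^p+\chi_cW_p(u-u^*)\big)\\
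&\qquad\le C\int_\Omega\rho|\tilde x^0-x^0|^p+C\int_Q\rho\big(|\tilde x^{\mathrm{ref}}-\xr|^p+|\tilde u^{\mathrm{ref}}-\ur|^p\big).
\end{split}
\end{equation}
\end{corollary}
\begin{proof}
Assumption~\ref{ass}(ii) and Definition~\ref{def:D} are preserved when $\chi_c,\chi_o$ are increased. Hence Proposition~\ref{prop:nominal} applies and provides $(x^*,\lambda^*)$. Replace $\phi$ by $2\phi$, enlarge $\Gamma$ depending on $U$, and then decrease $\kappa_0$. Then $(x^*,\lambda^*)$ satisfies Assumption~\ref{ass} for both sets of data, with the constant $\gamma$ of Theorem~\ref{thm:main}. For the first set $\eps=0$, which gives optimality and uniqueness. For the second set, the nominal control is $u^*+\tilde u^{\mathrm{ref}}-\ur$, and
\[
\eps_1=\chi_o(\xr-\tilde x^{\mathrm{ref}}),\qquad\eps_2=0,\qquad\eps_3=\chi_c(\ur-\tilde u^{\mathrm{ref}}),\qquad\eps_4=x^0-\tilde x^0 .
\]
Now apply \eqref{main} with $\pm D$ from Lemma~\ref{lem:geom}(b), and use $W_p(\xi+\xi')\le8W_p(\xi)+8|\xi'|^p$.
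\end{proof}

With the growing weight, \eqref{two} says that a perturbation near $P$ has an exponentially small effect far from $P$. With the decaying weight, it says that the solution near $P$ is exponentially insensitive to distant data, even if these create shocks throughout the rest of the domain. For reachable steady targets, the nominal data need not be nearly constant, as the next example shows.

\begin{example}[Traffic flow]
Let $d=1$, $I=[0,1]$ and $f(\xi)=\xi(1-\xi)$. The state is a traffic density, and the control describes inflow and outflow on a thick set $\Omega_c\subset\Omega_o$. Let the target be any Lipschitz steady state in free flow:
\[
\partial_\omega f(x^*)=\chi_cu^*,\qquad|u^*|\le1,\qquad0<\kappa\le x^*\le\tfrac12-\kappa,\qquad(x^0,\xr,\ur)=(x^*,x^*,u^*).
\]
Then $f'(x^*)\ge2\kappa$ and $|\partial_\omega x^*|\le\chi_c/(2\kappa)$. By Lemma~\ref{lem:geom}, Assumption~\ref{ass} holds with $\lambda^*=0$ for every $\gamma$. As in the last proof, \eqref{two} follows for $L\ge L_0$, with constants depending only on $\kappa,c_0,c_1,\alpha,U$. The perturbation may be a complete jam, $\tilde x^0=1$ on an interval. Its waves travel upstream as well as downstream, and the state bound is active.
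\end{example}

\section{Conclusion and outlook}
We proved a weighted decay estimate for globally optimal entropy solutions of scalar conservation laws. It holds for large perturbations of Lipschitz nominal solutions that satisfy Assumption~\ref{ass}. For genuinely nonlinear fluxes, constant nominal states and the domains \eqref{grid}, uniform decay is equivalent to domain-uniform stabilizability and detectability of the linearization.

Several questions remain open. We do not treat nominal solutions that contain shocks themselves, nor control constraints. Some hypothesis on the nominal solution must be expected, since nonlinear tracking problems can have several global minimizers \cite{CH}. Our argument ties the decay rate to $p-2$, and we do not know whether \eqref{main} holds with $p=2$ and $\mu>0$. Finally, the proof relies on \eqref{kato}, so systems of conservation laws require a different construction of competitors.

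\begin{thebibliography}{99}
\bibitem{A} S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.
\bibitem{BC} G.~Bastin and J.-M.~Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.
\bibitem{B} Ph.~B\'enilan, \emph{\'Equations d'\'evolution dans un espace de Banach quelconque et applications}, Th\`ese d'\'Etat, Orsay, 1972.
\bibitem{BM} A.~Bressan and A.~Marson, A variational calculus for discontinuous solutions of systems of conservation laws, \emph{Comm. Partial Differential Equations} 20 (1995), 1491--1552.
\bibitem{CH} C.~Christof and D.~Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, \emph{Math. Control Relat. Fields} 12 (2022), 421--431.
\bibitem{C} M.~G.~Crandall, The semigroup approach to first order quasilinear equations in several space variables, \emph{Israel J. Math.} 12 (1972), 108--132.
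\bibitem{D} C.~M.~Dafermos, The second law of thermodynamics and stability, \emph{Arch. Ration. Mech. Anal.} 70 (1979), 167--179.
\bibitem{G} F.~W.~Gehring, The $L^p$-integrability of the partial derivatives of a quasiconformal mapping, \emph{Acta Math.} 130 (1973), 265--277.
\bibitem{GOSW} S.~G\"ottlich, B.~Oppeneiger, M.~Schaller and K.~Worthmann, Spatial exponential decay of perturbations in optimal control of general evolution equations, \emph{ESAIM Control Optim. Calc. Var.} 32 (2026), no.~11; arXiv:2501.12279.
\bibitem{GSW} S.~G\"ottlich, M.~Schaller and K.~Worthmann, Perturbations in PDE-constrained optimal control decay exponentially in space, \emph{ESAIM Control Optim. Calc. Var.} 31 (2025), no.~27.
\bibitem{GSS} L.~Gr\"une, M.~Schaller and A.~Schiela, Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations, \emph{J. Differential Equations} 268 (2020), 7311--7341.
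\bibitem{GS} L.~Gr\"une and M.~Sperl, Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems, arXiv:2602.05020, 2026.
\bibitem{GHSZ} M.~Gugat, M.~Herty, M.~Schuster and Y.~Zhou, Optimal nodal control and the exponential turnpike property for the flow in gas networks, arXiv:2609.26572, 2026.
\bibitem{K} S.~N.~Kru\v{z}kov, First order quasilinear equations in several independent variables, \emph{Math. USSR-Sb.} 10 (1970), 217--243.
\bibitem{Lv} L.~L\'evi, Obstacle problems for scalar conservation laws, \emph{M2AN Math. Model. Numer. Anal.} 35 (2001), 575--593.
\bibitem{Le} J.~L.~Lewis, On very weak solutions of certain elliptic systems, \emph{Comm. Partial Differential Equations} 18 (1993), 1515--1537.
\bibitem{M} O.~L.~Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, \emph{SIAM J. Control} 4 (1966), 139--152.
\bibitem{OSW} B.~Oppeneiger, M.~Schaller and K.~Worthmann, Spatial decay of perturbations in transport equations with optimal boundary control, \emph{IFAC-PapersOnLine} 59(8) (2025), 66--71.
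\bibitem{P} E.~Yu.~Panov, Existence and strong pre-compactness properties for entropy solutions of a first-order quasilinear equation with discontinuous flux, \emph{Arch. Ration. Mech. Anal.} 195 (2010), 643--673.
\bibitem{SAZ} S.~Shin, M.~Anitescu and V.~M.~Zavala, Exponential decay of sensitivity in graph-structured nonlinear programs, \emph{SIAM J. Optim.} 32 (2022), 1156--1183.
\bibitem{SLQWA} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman and M.~Anitescu, Near-optimal distributed linear-quadratic regulator for networked systems, \emph{SIAM J. Control Optim.} 61 (2023), 1113--1135.
\bibitem{T} R.~A.~Toupin, Saint-Venant's principle, \emph{Arch. Ration. Mech. Anal.} 18 (1965), 83--96.
\bibitem{TZZ} E.~Tr\'elat, X.~Zeng and C.~Zhang, Global exponential turnpike properties for optimal control of the viscous Burgers equation, arXiv:2607.28042, 2026.
\bibitem{U} S.~Ulbrich, A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms, \emph{SIAM J. Control Optim.} 41 (2002), 740--797.
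\bibitem{ZM} C.~Zhou and J.~Matias, Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis, arXiv:2610.11699, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
We penalize the state bounds, as is usual for obstacle problems \cite{Lv}. For integers $n,k\ge1$ put
\[
H(\xi):=\chi_c\big(u-g-K(\xi-x)\big),\qquad b_{nk}(\xi):=n(\xi-x_+)_+-k(x_--\xi)_+ .
\]
The function $H-b_{nk}$ is nonincreasing and uniformly Lipschitz in $\xi$. Picard iteration in $C([0,T];L^1(\Omega))$, based on \eqref{kato}, gives an entropy solution $x_{nk}$ with initial value $x^0$ and source $H(x_{nk})-b_{nk}(x_{nk})$. By \eqref{kato} with $\rho=1$, it is nonincreasing in $n$ and nondecreasing in $k$.

Let $G$ be the entropy that vanishes on $I$ and whose derivative is $b_{nk}$ truncated at $\pm N$. Put $\bar H:=|H(x_-)|+|H(x_+)|\in L^2(Q)$. The entropy inequality and the monotonicity of $H$ give
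\[
\int G'(x_{nk})^2\le\int G'(x_{nk})b_{nk}(x_{nk})\le\int G'(x_{nk})H(x_{nk})\le\int|G'(x_{nk})|\bar H .
\]
Letting $N\to\infty$, we get $\|b_{nk}(x_{nk})\|_{L^2}\le\|\bar H\|_{L^2}$. In particular, the family $(x_{nk})$ is bounded in $L^2(Q)$. By monotone convergence, $\hat x:=\lim_k\lim_nx_{nk}$ exists in $L^2(Q)$. Choose a diagonal sequence with $n,k\to\infty$ along which $x_{nk}\to\hat x$ and $b_{nk}(x_{nk})\rightharpoonup b$ in $L^2(Q)$. Then $\hat x$ is $I$-valued and is the entropy solution with source $H(\hat x)-b$.

The inequalities $b_{nk}(x_{nk})(x_{nk}-x_\pm)\ge0$ pass to the limit. Hence $b=0$ on $\{x_-<\hat x<x_+\}$ and $\pm b\ge0$ on $\{\hat x=x_\pm\}$. Next, apply the entropy inequality to $\hat x$ with $G(\xi)=(\xi-x_++l)_+^2/(2l)$ on $I$, and let $l\downarrow0$. The entropy and its flux tend to zero uniformly on $I$, while $G'(\hat x)\to\one_{\{\hat x=x_+\}}$ boundedly. Thus $H(\hat x)-b\ge0$ on $\{\hat x=x_+\}$. In the same way, $H(\hat x)-b\le0$ on $\{\hat x=x_-\}$.

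Consequently $b$ lies between $0$ and $H(\hat x)$ almost everywhere. We may therefore write $b=\chi_c\nu$, where $\nu$ lies between $0$ and $u-g-K\delta$ and vanishes on $\{\chi_c=0\}$. With $\hat u:=u-g-K\delta-\nu$, the pair $(\hat x,\hat u)$ is admissible and $\nu\hat u\ge0$.

It remains to prove \eqref{track}. Since $x$ is $I$-valued, $b_{nk}(x_{nk})$ vanishes where $x_{nk}=x$, and $\sgn(x_{nk}-x)\,b_{nk}(x_{nk})=|b_{nk}(x_{nk})|$. Adding \eqref{kato} for $(x_{nk},x)$ and for $(x,x_{nk})$ gives \eqref{track} with $x_{nk}$ in place of $\hat x$ and $|b_{nk}(x_{nk})|$ in place of $\chi_c|\nu|$. The right side converges along the diagonal sequence. For each $t$, the functions $x_{nk}(t)$ are bounded in $L^1(\Omega)$, and by the weak form of the equation they converge to $\hat x(t)$ in distributions. Lower semicontinuity of the left side completes the proof. \qed

\section{Proof of Proposition~\ref{prop:nominal}}\label{app:nominal}
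Mollify $\chi_c,\chi_o$, the two functions $\phi$ and the data with one kernel, after extending functions constantly in time beyond $[0,T]$. This preserves all hypotheses. For a small constant $\kappa_1>0$ let
\[
\mathcal K:=\{y:\ \|y-\bar x\|_{W^{1,\infty}(Q)}\le\kappa_1\},
\]
a compact convex subset of $C(\overline Q)$. For $y\in\mathcal K$ let $a$ be the mollification of $f'(y)$. Then $|a-\bar a|+|\partial a|\le C\kappa_1$. We take $\kappa_1$ so small that $\Gamma|a-\bar a|\le\frac12$, and in case (b) also $|a|\ge|\bar a|/2$.

\smallskip
\noindent\textbf{Step 1: A linear estimate.} For smooth data, consider
\begin{equation}\label{lin}
(\partial_t+a\cdot\nabla)z=\chi_c\lambda/\alpha+g_1,\qquad(\partial_t+a\cdot\nabla)\lambda=\chi_oz+g_2,
\end{equation}
with $z(0)$ and $\lambda(T)$ prescribed. We claim that there is a unique solution, that it is smooth, and that
\begin{equation}\label{linest}
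\|z\|_\infty+\|\lambda\|_\infty\le C\big(\|g_1\|_\infty+\|g_2\|_\infty+\|z(0)\|_\infty+\|\lambda(T)\|_\infty\big).
\end{equation}
Along a characteristic of $a$ we have $\dot\phi\le\Gamma\chi-\frac12$. So there is a constant $t_0\ge1$ such that $b:=\chi_c/\alpha$ and $\chi_o$ have integral at least $1$ along the characteristic over every time interval of length $t_0$. Let $\pi\ge0$ solve the Riccati equation $-\dot\pi=\chi_o-b\pi^2$ with $\pi(T)=0$.

We first show $\pi<3t_0$. Otherwise, let $t$ be the last time with $\pi(t)=3t_0$. Since $-\dot\pi\le1$, we have $t+t_0\le T$ and $\pi\ge2t_0$ on $[t,t+t_0]$. Then $\pi(t)-\pi(t+t_0)\le t_0-4t_0^2<0$, which contradicts the choice of $t$. It follows that $-\dot\pi\ge\chi_o-3t_0\pi/\alpha$, and hence $\pi\ge e^{-3t_0^2/\alpha}$ on $[0,T-t_0]$. Consequently,
\[
\int_{t_1}^{t_2}b\pi\ge c(t_2-t_1)-C\qquad\text{for }0\le t_1\le t_2\le T .
\]
In the variable $q:=\lambda+\pi z$, system \eqref{lin} becomes
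\[
\dot q=b\pi q+\pi g_1+g_2,\quad q(T)=\lambda(T),\qquad\dot z=-b\pi z+bq+g_1 .
\]
Solving the first equation backward and the second forward gives existence, uniqueness and \eqref{linest}. Smoothness follows from smooth dependence on the characteristic.

\smallskip
\noindent\textbf{Step 2: Derivatives.} Take $g_1=\chi_c\ur$, $g_2=-\chi_o(\xr-\bar x)$, $z(0)=x^0-\bar x$ and $\lambda(T)=0$. By \eqref{linest}, $|z|+|\lambda|\le C\kappa$. Put $N:=\||\partial z|+|\partial\lambda|\|_\infty$. Differentiate \eqref{lin} in space in case (a), and in time in case (b). The derivatives solve a system of the same form, with inhomogeneities bounded by $C\kappa+C\kappa_1N$. Their initial and terminal values are bounded by $C\kappa$; in case (b) this is read off from \eqref{lin}. So \eqref{linest} bounds these derivatives by $C\kappa+C\kappa_1N$. The remaining first derivatives are recovered from \eqref{lin}, using $|a|\ge|\bar a|/2$ in case (b). Thus $N\le C\kappa+C\kappa_1N$, and $N\le C\kappa$ once $\kappa_1$ is fixed small enough.

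\smallskip
\noindent\textbf{Step 3: Fixed point and limit.} For small $\kappa_0$, the map $y\mapsto\bar x+z$ sends $\mathcal K$ into itself. It is continuous in $C(\overline Q)$, by compactness and by uniqueness for \eqref{lin}. Schauder's theorem gives a fixed point. All bounds are independent of the mollifier. As the mollifier is removed, a subsequence of the pairs $(\bar x+z,\lambda)$ converges uniformly, and weakly-$*$ in $W^{1,\infty}(Q)$, to a pair $(x^*,\lambda^*)$. The velocities $a$ converge uniformly to $f'(x^*)$, and the mollified $\chi_c,\chi_o$ converge in $L^1(\Omega)$. Hence all residuals \eqref{res} vanish, and the stated bound holds. \qed

\end{document}
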